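\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\begin{center}
{\bf\LARGE Sparsified measurements without loss of\\[1mm] minimax efficiency: A square-root law}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of a $k$-sparse vector in $\R^p$ from $n$ noisy linear measurements, when one matrix with about $d$ non-zeros per column must serve for every signal. Restricted isometries with the optimal number of rows are necessarily dense, while expanders with $d\asymp\log p$ come with weaker $\ell_1$ guarantees. We show that the boundary for $\ell_2$ error lies at $d\approx\sqrt k$. First, sparsified Gaussian matrices with $n=O(k\log p)$ and $d=O(\sqrt k\log p)$ satisfy the restricted eigenvalue condition and give uniform $\ell_2/\ell_1$ recovery. Second, for $p\ge n^4$ and $k\ge\log^5p$, we determine their minimax risk up to universal constants. It is the dense rate multiplied by
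\[
1+\frac{k\log^2p}{d^2\log(1+n\log p/d^2)} .
\]
Thus at $n\asymp k\log p$, sparsification costs only a constant factor if and only if the fraction of non-zero entries is $\Omega(k^{-1/2})$. Third, the square-root barrier holds for every sparsity pattern with random signs and, up to logarithms, for deterministic designs with weakly correlated rows, including LDPC matrices. The lower bounds apply to all estimators.
\end{abstract}

\section{Introduction}

A dense Gaussian matrix with $O(k\log p)$ rows can be drawn once and then used for every $k$-sparse signal $\beta^*\in\R^p$. With unit-norm columns and noise variance $\sigma^2$, $\ell_1$-relaxations achieve squared error $O(\sigma^2k\log p)$ and are stable under departures from sparsity~\cite{BRT,CRT}. Dense matrices are, however, expensive to store, apply and build.

Omidiran and Wainwright~\cite{OW} asked how sparse the matrix can be made before statistical efficiency suffers. For a signal fixed in advance, they showed that the Lasso recovers the signed support at the dense sample size when the fraction $\gamma$ of non-zero entries decays slowly enough. Their conditions require $\gamma\gg(\log\log p/\log p)^{1/3}$. Information-theoretic bounds for support recovery appear in~\cite{WWR,CG}. The paper~\cite{OW} closes by asking about sparser regimes, about LDPC and expander designs, and about the trade-off between measurement sparsity and $\ell_2$ error.

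For $\ell_2$ error, later work leaves a wide gap. The restricted isometry property (RIP) is unavailable: for $k\le p/\mathrm{polylog}(p)$, an RIP matrix with $n=O(k\log(p/k))$ rows must have columns with $\Omega(n)$ non-zeros~\cite{NN}. Kueng and Jung~\cite{KJ} asked how the sample size for the $\ell_2$ robust null space property of Bernoulli matrices behaves as $\gamma\to0$. The best bound we know, due to Jeong et al.~\cite{JLPY}, is $n\gtrsim\gamma^{-1}k\log(p/k)$, which has the dense order only for constant $\gamma$. At the other extreme, expanders~\cite{BGIKS} and very sparse Bernoulli matrices~\cite{Abdalla} need only $O(\log p)$ non-zeros per column, but their guarantees are in the $\ell_1$ norm. Guruswami et al.~\cite{GMM} showed, for $n$ proportional to $p$, that kernels of sparse random matrices contain vectors that are nearly sparse in $\ell_2$. This obstructs $\ell_2/\ell_1$ recovery, but does not by itself bound the risk for exactly sparse signals in Gaussian noise.

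This paper locates the boundary. We prove that density $\gamma=k^{-1/2}$ suffices for the restricted eigenvalue condition with $O(k\log p)$ rows. We then find the minimax risk of the sparsified Gaussian ensemble on both sides of this density. Below it, every estimator loses, and the Lasso remains rate-optimal. Finally, we show that the usual structured sparse designs meet the same barrier. Section~\ref{SecMain} states these results, and Section~\ref{SecProofs} proves them.

\paragraph{Notation:} We write $L=\log p$. The symbols $c,C$ denote positive universal constants that may change from line to line, whereas $C_0,C_1$ are fixed universal constants. The $j$th column of $X$ is $X_j$, and $\TV$ is total variation distance. ``With high probability'' means with probability tending to one as $p\to\infty$.

\section{Problem set-up and main results}\label{SecMain}

\subsection{Problem formulation}

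We observe $Y=X\beta^*+W$, where $X\in\R^{n\times p}$ and $W\sim N(0,\sigma^2I_n)$. The quality of a design is measured by its minimax risk
\[
\M_k(X):=\inf_{\widehat\beta}\ \sup_{\|\beta^*\|_0\le k}\ \E_W\|\widehat\beta(Y)-\beta^*\|_2^2 .
\]
Here the matrix is fixed before the signal, the reverse of the order in~\cite{OW}. (See~\cite{CLTZ} for this distinction in variable selection.) Cand\`es and Davenport~\cite[Theorem 1]{CD} proved that $\M_k(X)\ge c\sigma^2kp\log(p/k)/\|X\|_F^2$ for every $X$ with $n\ge k$. In particular,
\begin{equation}\label{EqnDense}
\M_k(X)\ge c\,\sigma^2k\log(p/k)\qquad\text{whenever }\max_j\|X_j\|_2\le2 .
\end{equation}
Dense Gaussian matrices attain this rate, so it is our benchmark.

For $\gamma\in(0,1]$, set $d=\gamma n$. The \emph{sparsified ensemble} has i.i.d.\ entries
\[
X_{aj}=\begin{cases}\xi_{aj}/\sqrt d&\text{with probability }\gamma,\\0&\text{with probability }1-\gamma,\end{cases}
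\]
where $\xi$ is either standard Gaussian or a uniform sign. The Gaussian case is the ensemble of~\cite{OW}, rescaled so that $\E\|X_j\|_2^2=1$.

Let $\psi(t)=\E e^{t\xi}-1$, which equals $e^{t^2/2}-1$ or $\cosh t-1$. The quantity that governs our results is
\[
\mu:=\frac{L}{d\,\psi^{-1}(nL/d^2)} .
\]
Explicitly,
\begin{equation}\label{EqnMu}
\mu^2=\frac{L^2}{2d^2\log(1+nL/d^2)}\quad\text{(Gaussian)},\qquad\quad
\mu\le\frac{L}{d\log(1+nL/d^2)}\quad\text{(signs)}.
\end{equation}
Since $t^2/2\le\psi(t)\le e^{t^2/2}-1$ and $1/\log(1+x)\le1+1/x$, in both cases
\begin{equation}\label{EqnMuBounds}
\frac{L}{2n}\le\mu^2\le\frac{L}{2n}+\frac{L^2}{2d^2}.
\end{equation}

\subsection{Statement of main results}

Our first result is a sparse counterpart of the inequality proved for Gaussian matrices by Raskutti et al.~\cite{RWY}.

\begin{theorem}\label{ThmRE}
Let $X$ be drawn from either sparsified ensemble, with $C_0L\le d\le n\le p$. With probability at least $1-1/p$,
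\begin{equation}\label{EqnRE}
\|v\|_2\le C_1\big(\|Xv\|_2+\mu\|v\|_1\big)\qquad\text{for all }v\in\R^p .
\end{equation}
\end{theorem}

The proof needs only $C_0\ge840$, and $C_1$ does not depend on $C_0$. We fix $C_0=\max\{840,64C_1^2\}$.

\begin{cor}\label{CorRE}
Suppose also that $n\ge C_0kL$ and $d\ge C_0\sqrt k\,L$. On the event~\eqref{EqnRE}, the following hold for all sets $S$ with $|S|\le k$.
\begin{enumerate}
\item[(a)] If $\|v_{S^c}\|_1\le3\|v_S\|_1$, then $\|Xv\|_2\ge\|v\|_2/(2C_1)$.
\item[(b)] For all $\beta^*\in\R^p$ and all $Y$ with $\|Y-X\beta^*\|_2\le\eta$, any minimizer $\widehat\beta$ of $\|\beta\|_1$ subject to $\|Y-X\beta\|_2\le\eta$ satisfies
$\|\widehat\beta-\beta^*\|_2\le3C_1\eta+\|\beta^*_{S^c}\|_1/\sqrt k$.
\end{enumerate}
\end{cor}

\begin{proof}
By~\eqref{EqnMuBounds}, $C_1\mu\sqrt k\le1/8$. In (a), substitute $\|v\|_1\le4\sqrt k\|v\|_2$ into~\eqref{EqnRE}. In (b), the error $v=\widehat\beta-\beta^*$ has $\|Xv\|_2\le2\eta$, and $\|\widehat\beta\|_1\le\|\beta^*\|_1$ gives $\|v\|_1\le2\sqrt k\|v\|_2+2\|\beta^*_{S^c}\|_1$. Substitute again.
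\end{proof}

The next theorem shows that $\mu$ determines the statistical cost of sparsification, including its logarithmic factors.

\begin{theorem}\label{ThmRisk}
Suppose that $C_0kL\le n\le p$ and $C_0L\le d\le n$.
\begin{enumerate}
\item[(a)] For either ensemble, with probability at least $1-2/p$, the Lasso
\[
\widehat\beta\in\arg\min_\beta\Big\{\tfrac12\|Y-X\beta\|_2^2+\rho\|\beta\|_1\Big\},\qquad\rho=16\sigma\sqrt L,
\]
has risk at most $C\sigma^2kL(1+k\mu^2)$ at every $k$-sparse $\beta^*$.
\item[(b)] For the Gaussian ensemble with $p\ge n^4$ and $k\ge L^5$, with high probability
\[
c\,\sigma^2kL\,(1+k\mu^2)\ \le\ \M_k(X)\ \le\ C\,\sigma^2kL\,(1+k\mu^2).
\]
\end{enumerate}
\end{theorem}

We turn to other designs. For any matrix $X$, let $u_a$ denote its non-zero rows scaled to unit length, and define the \emph{total row correlation}
\[
\chi:=\Big(\sum_{a\ne b}\langle u_a,u_b\rangle^2\Big)^{1/2}.
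\]

\begin{theorem}\label{ThmDesign}
Let $X^0\in\R^{n\times p}$ be any matrix whose columns have norm at most $2$.
\begin{enumerate}
\item[(a)] If $X^0$ has at most $pd$ non-zero entries, $p\ge4n$, and $k$ exceeds a universal constant, then
\[
\M_k(X^0)\ \ge\ \frac{c\,\sigma^2k^2}{(d+\chi)^2\log k}.
\]
\item[(b)] Suppose that $X^0$ has at most $d$ non-zeros per column, $k\le n$ and $p\ge n^4$. Obtain $X$ by multiplying the entries of $X^0$ by independent uniform signs. With high probability,
\[
\M_k(X)\ \ge\ c\,\sigma^2kL\,\big(1+k/d^2\big).
\]
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks:}

\noindent(a) Take $n=\Theta(kL)$ in Theorem~\ref{ThmRisk}(b), and put $x=nL/d^2=\Theta(1/(\gamma^2k))$. The risk exceeds the dense rate by a factor of order $x/\log(1+x)$. This factor is bounded \emph{if and only if} $\gamma=\Omega(k^{-1/2})$. Below the threshold, adding rows at fixed $d$ helps only logarithmically.

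\medskip\noindent(b) Theorem~\ref{ThmDesign}(b) is sharp. Suppose that $n\ge C_0kL$, $n^4\le p\le n^{O(1)}$ and $C_0L\le d\le n^{1/2-\epsilon}$. The sign ensemble then has $\mu=O(1/d)$ by~\eqref{EqnMu}, and at most $2d$ non-zeros per column with high probability. By Theorem~\ref{ThmRisk}(a), it is optimal up to constants among all randomly signed designs of that column sparsity.

\medskip\noindent(c) The quantity $\chi$ is small for the standard sparse designs.
\begin{itemize}
\item Matrices with orthogonal rows have $\chi=0$.
\item Consider a regular LDPC matrix with no four-cycles, entries $\pm1/\sqrt d$ with any signs, and row degree $r=pd/n$. Each row has correlation $\pm1/r$ with $r(d-1)$ others, so $\chi^2\le n^2/p$.
\item DeVore's matrices~\cite{DeVore} have row correlations $0$ or $d/n$, so $\chi\le d$.
\item For i.i.d.\ rows, $\E\langle u_a,u_b\rangle^2=\|\E u_au_a^T\|_F^2$. This gives $\E\chi^2\le n^2/p$ for the sparsified ensembles, and $\E\chi^2\le n^2/p+2d^2$ for $0/1$ Bernoulli matrices.
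\end{itemize}
Suppose that $n=O(kL)$ and $n^{1+\epsilon}\le p\le n^{O(1)}$. By Theorem~\ref{ThmDesign}(a), each of these designs loses a polynomial factor once $d\le k^{1/2-\epsilon}$. In particular, up to logarithms, the threshold in Remark~(a) does not depend on the assumption $p\ge n^4$.

\medskip\noindent(d) Corollary~\ref{CorRE} extends, with other constants, to rescaled $0/1$ Bernoulli matrices of density $\gamma\le1/2$. Indeed, subtracting rows in disjoint pairs is a map of norm $\sqrt2$, and it produces the sign ensemble of density $2\gamma(1-\gamma)$. Hence $n\ge C(k+\sqrt k/\gamma)\log p$ rows suffice, compared with $C\gamma^{-1}k\log(p/k)$ in~\cite{JLPY}.

\medskip
The same barrier appears for signed support recovery, the criterion of~\cite{OW}, when it is required for all signals.

\begin{prop}\label{PropSupport}
In the setting of Theorem~\ref{ThmDesign}(a), let $0<\beta_{\min}\le\sigma\sqrt{k-1}/(16(d+\chi))$. Every method misidentifies the signed support with probability at least $1/4$ for some $k$-sparse vector whose non-zero entries all have magnitude at least $\beta_{\min}$.
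\end{prop}

\begin{proof}
By Lemma~\ref{LemDependency} below, after relabeling, $X^0_1=X^0w$ with $w_1=0$ and $\|w\|_1\le D:=4(d+\chi)$. We use Maurey's sampling argument. Draw $k-1$ independent indices $i$ with probabilities proportional to $|w_i|$, and let $w'$ be the average of the vectors $\|w\|_1\operatorname{sign}(w_i)e_i$. Then $\E\|X^0(e_1-w')\|_2^2\le4D^2/(k-1)$. Fix an outcome that meets this bound, and let $T$ be the support of $w'$. For large $M$, the two vectors $M\mathbf 1_T\pm\beta_{\min}(e_1-w')$ belong to the stated class and have different signed supports. Their images under $X^0$ are within distance $\sigma$, so the two laws of $Y$ are within total variation $1/2$.
\end{proof}

\section{Proofs of the main results}\label{SecProofs}

\subsection{High-level overview of proofs}

\paragraph{Upper bounds.} Many columns share any given row, so $Xv$ can have very large entries. This destroys the RIP, but should not harm a lower bound on $\|Xv\|_2$. We therefore replace the squared norm by a Huber function, and add the columns one at a time in decreasing order of $|v_j|$. The ordering and the summation by parts come from the analysis of expanders in~\cite{BGIKS}. The Huber function allows the argument to continue when the supports of the columns overlap heavily.

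For real $m\ge1$, define
\[
\|v\|_{(m)}:=\min_{v=v'+v''}\Big\{\|v'\|_2+\frac{\|v''\|_1}{\sqrt m}\Big\},\qquad
\mu_m:=\frac{L}{d\sqrt m\,\psi^{-1}\big(nL/(md^2)\big)} .
\]
As in~\eqref{EqnMuBounds}, we have $L/(2n)\le\mu_m^2\le L/(2n)+L^2/(2md^2)$.

\begin{lem}[Interpolated lower bound]\label{LemMaster}
Let $840L\le d\le n\le p$, and fix $m\in[1,n/d]$. With probability at least $1-1/p$, all columns have norm at most $2$, and
\[
\|v\|_{(m)}\le C_1\big(\|Xv\|_2+\mu_m\|v\|_1\big)\qquad\text{for all }v\in\R^p .
\]
\end{lem}

Since $\|v\|_{(1)}=\|v\|_2$, the case $m=1$ is Theorem~\ref{ThmRE}. A second choice of $m$ yields Theorem~\ref{ThmRisk}(a).

\paragraph{Lower bounds.} By scaling, we take $\sigma=1$ in all proofs of lower bounds. Consider two priors under which $\beta_1=A$ and $\beta_1=-A$ respectively. Suppose that each is $k$-sparse with probability at least $1-\delta$, and that they induce laws of $Y$ at total variation distance $\Delta$. An estimator that gets the sign of $\beta_1$ wrong has squared error at least $A^2$. Therefore
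\begin{equation}\label{EqnTwoPriors}
\M_k(X)\ge\tfrac12A^2(1-\Delta-2\delta).
\end{equation}

Our priors hide one large coefficient behind many small ones. Each of the $d$ entries of $X_1$ can be cancelled by $k/d$ other columns, as in the first level of the tree vectors of~\cite{GMM}. Coefficients of size $\alpha$ can thus cancel a coefficient of size $A\approx\alpha k/d$. The other entries of the cancelling columns leave a residual of squared norm about $k\alpha^2$, which is far too large for a two-point argument. The main task is to randomize this residual so that it reveals almost nothing about the sign of $\beta_1$.

For deterministic designs we use the next two lemmas, which together prove Theorem~\ref{ThmDesign}(a).

\begin{lem}[A short dependency]\label{LemDependency}
If $X$ has at most $pd$ non-zero entries and $p\ge4n$, then some column satisfies $X_j=\sum_{i\ne j}w_iX_i$ with $\|w\|_1\le4(d+\chi)$.
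\end{lem}

\begin{lem}[From a dependency to the risk]\label{LemSmooth}
Suppose that all columns of $X$ have norm at most $2$, and that $X_1=\sum_{i\ge2}w_iX_i$ with $\|w\|_1\le D$. If $k$ exceeds a universal constant, then $\M_k(X)\ge ck^2/(D^2\log k)$.
\end{lem}

For random designs we avoid the logarithmic loss by using symmetry. Let $\G$ be a sub-$\sigma$-field of the one generated by $X$, and suppose that $X_1$ is $\G$-measurable. Suppose also that $X_j=P_j+N_j$ for $j\ge2$, where the $P_j$ are $\G$-measurable and, given $\G$, the $N_j$ are independent and symmetric.

A \emph{cancellation scheme} with parameters $(A,q,H)$ has $s<k$ steps and $\G$-measurable coefficients $c_l(j)$. At step $l$, an index $I_l$ is drawn uniformly from a pool $Q_l\subseteq\{2,\dots,p\}$ determined by $\G$ and $I_1,\dots,I_{l-1}$. We require, for every possible sequence of draws:
\begin{enumerate}
\item[(i)] $|Q_l|\ge q$, and $\E[\exp(\|c_l(j)N_j\|_2^2)\mid\G]\le H$ for all $j\in Q_l$;
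\item[(ii)] the average $\nu_l$ over $j\in Q_l$ of the law of $c_l(j)N_j$ given $\G$ does not depend on $I_1,\dots,I_{l-1}$;
\item[(iii)] $\|AX_1+\sum_lc_l(I_l)P_{I_l}\|_2\le1/p$.
\end{enumerate}

\begin{lem}[Hiding a sign]\label{LemHide}
If a cancellation scheme exists, then $\M_k(X)\ge A^2/4$ with probability at least $1-2/p-2k\sqrt{H/q}$, conditionally on $\G$.
\end{lem}

Sections~\ref{SecSigns} and~\ref{SecGauss} construct the schemes that prove Theorems~\ref{ThmDesign}(b) and~\ref{ThmRisk}(b).

\subsection{Proof of Lemma~\ref{LemMaster}}

Set $\tau=1/\sqrt{md}$, so that $\tau^2\ge1/n$. Define the Huber function and its sum over rows,
\[
\phi(t)=\begin{cases}t^2/2,&|t|\le\tau,\\ \tau|t|-\tau^2/2,&|t|>\tau,\end{cases}
\qquad F(h)=\sum_{a=1}^n\phi(h_a).
\]
The function $\phi$ is convex, with $\phi''=1$ on $(-\tau,\tau)$. Consequently, for $|t|\le\tau/2$ and all $y$,
\begin{equation}\label{EqnBregman}
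\phi(t+y)-\phi(t)-\phi'(t)y\ \ge\ \int_0^{|y|}\min\{z,\tau/2\}\,dz\ \ge\ \tfrac14\min\{y^2,\tau|y|\}.
\end{equation}

\paragraph{Step 1: one column.} Call $h\in\R^n$ \emph{admissible} if $F(h)\le1/16$. For such $h$, the gradient $z=\nabla F(h)$ satisfies $\|z\|_\infty\le\tau$ and $\|z\|_2^2\le2F(h)\le1$. Moreover, at most $8F(h)/\tau^2\le n/2$ rows have $|h_a|>\tau/2$.

Fix an admissible $h$, and let $\lambda=L/\mu_m$. Since $\psi(t)/t^2$ increases with $|t|$,
\begin{equation}\label{EqnMGF}
\E e^{\lambda|\langle z,X_j\rangle|}
\le2\exp\Big(\gamma\sum_a\psi\big(\lambda z_a/\sqrt d\big)\Big)
\le2\exp\Big(\frac{md^2}{n}\,\psi\Big(\frac{\lambda}{d\sqrt m}\Big)\Big)=2p .
\end{equation}
Call $X_j$ \emph{good for $h$} if at least $d/16$ rows satisfy both $|h_a|\le\tau/2$ and $|X_{aj}|\ge1/\sqrt d$. Since $\PP[|\xi|\ge1]\ge0.3$, the number of such rows is binomial with mean at least $0.15d$. By~\eqref{EqnBinomial},
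\begin{equation}\label{EqnBad}
\PP[X_j\text{ is not good for }h]\le e^{-d/60}\le p^{-14}.
\end{equation}

\paragraph{Step 2: all sequences of columns.} Let $\mathcal V$ consist of the numbers $\theta ip^{-3}$, where $i$ is an integer with $|i|\le p^3$ and $\theta\in[p^{-2},p]$ is a power of two. Then $|\mathcal V|\le p^4$.

Fix distinct indices $j_1,\dots,j_s$ and coefficients $b_1,\dots,b_s\in\mathcal V$, and write $h_l=\sum_{i\le l}b_iX_{j_i}$. If $h_{l-1}$ is admissible, set $U_l=|\langle\nabla F(h_{l-1}),X_{j_l}\rangle|$, and call step $l$ good if $X_{j_l}$ is good for $h_{l-1}$. Otherwise set $U_l=0$ and call the step good. Consider the two statements
\begin{equation}\label{EqnPrefix}
\sum_{l\le s}U_l\le8s\mu_m,\qquad\quad\#\{l\le s:\text{ step $l$ is good}\}\ge s/2 .
\end{equation}
The column $X_{j_l}$ is independent of the earlier ones. By~\eqref{EqnMGF} and Markov's inequality, the first statement fails with probability at most $(2p)^sp^{-8s}$. By~\eqref{EqnBad}, the second fails with probability at most $2^sp^{-7s}$. There are at most $p^{5s}$ sequences of length $s$.

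Take a union bound over $s$ and over sequences, and use~\eqref{EqnColumn}. With probability at least $1-1/p$, both statements hold for every sequence and all columns have norm at most $2$. We work on this event. The case $s=1$ shows that every column has an entry of magnitude at least $1/\sqrt d$.

\paragraph{Step 3: rounding and scaling.} By homogeneity, assume that $\|v\|_\infty=1$. Rounding the entries toward zero to multiples of $p^{-3}$ moves $v$ by at most $p^{-2}$ in $\ell_1$ norm. It changes $\|v\|_{(m)}$ and $\|Xv\|_2$ by at most $2p^{-2}\le\mu_m\|v\|_1$. After adjusting $C_1$, it therefore suffices to treat rounded vectors.

Order the coordinates so that $|v_{j_1}|\ge\dots\ge|v_{j_p}|$, and define
\[
\Phi(\theta)=\max_{l\le p}F\Big(\theta\sum_{i\le l}v_{j_i}X_{j_i}\Big).
\]
This function is increasing, with $\Phi(2\theta)\le4\Phi(\theta)$ and $\Phi(\theta)\le2p^2\theta^2$. For $\theta\ge1$, the term $l=1$ gives $\Phi(\theta)\ge\phi(\theta/\sqrt d)\ge\theta/(2n)$. Hence the largest power of two with $\Phi(\theta)\le1/16$ lies in $[p^{-2},p]$ and satisfies $\Phi(\theta)>1/64$.

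Replace $v$ by $\theta v$, and put $b_l=v_{j_l}\in\mathcal V$. All partial sums $h_l$ are now admissible, $h_p=Xv$, and $F(h_{l^*})>1/64$ for some $l^*$.

\paragraph{Step 4: summation.} Let $\omega(b)=\min\{b^2,|b|/\sqrt m\}$. Convexity and~\eqref{EqnBregman} give
\begin{equation}\label{EqnIncrement}
F(h_l)-F(h_{l-1})\ \ge\ -|b_l|U_l+\tfrac1{64}\,\omega(b_l)\,\mathbb I[\text{step $l$ is good}].
\end{equation}
Both $|b_l|$ and $\omega(b_l)$ are non-increasing in $l$, and~\eqref{EqnPrefix} holds for every prefix. Summation by parts yields
\[
\sum_l|b_l|U_l\le8\mu_m\|v\|_1,\qquad\quad\sum_{l\text{ good}}\omega(b_l)\ge\tfrac12\sum_l\omega(b_l).
\]
Write $\Gamma=\|Xv\|_2+\mu_m\|v\|_1$. Summing~\eqref{EqnIncrement} over $l>l^*$ gives $\frac1{64}<\frac12\|Xv\|_2^2+8\mu_m\|v\|_1$, so that $\Gamma\ge2^{-10}$. Summing over all $l$ gives
\[
\sum_l\omega(b_l)\le128\big(F(Xv)+8\mu_m\|v\|_1\big)\le8+2^{10}\Gamma .
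\]
Let $v'$ contain the entries of $v$ of magnitude at most $1/\sqrt m$, and let $v''=v-v'$. Then
\[
\|v\|_{(m)}\le1+\|v'\|_2^2+\frac{\|v''\|_1}{\sqrt m}=1+\sum_l\omega(b_l)\le9+2^{10}\Gamma\le10\cdot2^{10}\,\Gamma .
\]
The inequality between the two ends is homogeneous in $v$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{ThmRisk}(a)}

Apply Lemma~\ref{LemMaster} with $m=1$ and with $m=\min\{k,n/d\}$. For the second choice, $k\mu_m^2\le1/C_0$, and $\|v_S\|_1\le\sqrt k\|v\|_{(m)}$ whenever $|S|\le k$. Hence
\begin{equation}\label{EqnCompat}
\|v_S\|_1\le C_1\sqrt k\,\|Xv\|_2+\tfrac18\|v\|_1 .
\end{equation}
Let $S$ be the support of $\beta^*$, and let $v=\widehat\beta-\beta^*$. Optimality of $\widehat\beta$ gives
\[
\tfrac12\|Xv\|_2^2\le\langle W,Xv\rangle+\rho\big(2\|v_S\|_1-\|v\|_1\big).
\]
The event $\mathcal B=\{\|X^TW\|_\infty>\rho/2\}$ has probability at most $2p^{-7}$. In all cases, $\langle W,Xv\rangle\le\frac\rho2\|v\|_1+\mathbb I_{\mathcal B}\|W\|_2\|Xv\|_2$. Combining these bounds with~\eqref{EqnCompat},
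\[
\tfrac12\|Xv\|_2^2+\tfrac\rho4\|v\|_1\le T\|Xv\|_2,\qquad T:=2C_1\rho\sqrt k+\mathbb I_{\mathcal B}\|W\|_2 .
\]
It follows that $\|Xv\|_2\le2T$ and $\|v\|_1\le2T^2/\rho$. By Cauchy--Schwarz,
\[
\E T^4\le C(\rho^4k^2+\sigma^4n^2p^{-7/2})\le C\rho^4k^2 .
\]
Now~\eqref{EqnRE} gives $\E\|v\|_2^2\le C\rho^2(k+k^2\mu^2)$. \qed

\subsection{Proof of Lemma~\ref{LemDependency}}

Let $U$ be the matrix with rows $u_a$, and let $\Pi$ be the orthogonal projection onto the row space of $X$. The matrices $U^TU$ and $UU^T$ have the same non-zero eigenvalues, so $\|\Pi-U^TU\|_F\le\|I-UU^T\|_F=\chi$. Also, $\|u_a\|_1^2$ is at most the number of non-zeros in row $a$. Therefore
\[
\sum_{i,j}|\Pi_{ij}|\ \le\ \sum_a\|u_a\|_1^2+p\,\|\Pi-U^TU\|_F\ \le\ p(d+\chi).
\]
In addition, $\sum_j\Pi_{jj}\le n\le p/4$. By Markov's inequality, some $j$ satisfies both $\|\Pi e_j\|_1\le2(d+\chi)$ and $\Pi_{jj}\le1/2$. Since $X=X\Pi$, we may take $w_i=\Pi_{ij}/(1-\Pi_{jj})$. \qed

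\subsection{Proof of Lemma~\ref{LemSmooth}}

The construction is in the spirit of the moment-matching priors of~\cite{LNS,CL}. Fix a real even Schwartz function $K_0$ whose Fourier transform equals one on $[-1,1]$. Set $B=\sqrt{20\log k}$ and $K(x)=BK_0(Bx)$, and let $g_s$ be the $N(0,s^2)$ density. Appendix~\ref{AppKernel} shows that
\begin{equation}\label{EqnKernel}
\|K*g_s'-g_s'\|_1\le Ck^{-2}\qquad\text{for all }s\ge1/2 .
\end{equation}
Put $A=k/(4D\|K'\|_1)$. Since $\|K'\|_1=B\|K_0'\|_1$, we have $A\asymp k/(D\sqrt{\log k})$.

For $t\in[-1,1]$, take a Poisson process of points $(i,x)\in\{2,\dots,p\}\times\R$ with the non-negative intensity
\[
A\big(|w_iK'(x)|+t\,w_iK'(x)\big)\,dx ,
\]
and let $\beta=tAe_1+\sum_{(i,x)}xe_i$. Because $\int K'=0$, the total mass $\Lambda\le k/4$ does not depend on $t$. Thus $\beta$ is $k$-sparse with probability at least $1-e^{-k/2}$.

Let $\eta_0+t\eta_1$ be the image of the intensity under $(i,x)\mapsto xX_i$. The sum $\sum_{(i,x)}xX_i$ has law
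\[
\pi_t=e^{-\Lambda}\sum_{r\ge0}\frac{(\eta_0+t\eta_1)^{*r}}{r!},\qquad\text{so that}\qquad\partial_t\pi_t=\eta_1*\pi_t .
\]
Let $g$ be the standard Gaussian density on $\R^n$, and write $\partial_ug=\langle u,\nabla g\rangle$. The density of $Y$ is $f_t(y)=(g*\pi_t)(y-tAX_1)$. Since $\pi_t$ is a probability measure,
\[
\|\partial_tf_t\|_1\le\|g*\eta_1-A\,\partial_{X_1}g\|_1 .
\]
Integrating by parts in $x$, and using $X_1=\sum_iw_iX_i$,
\[
(g*\eta_1-A\,\partial_{X_1}g)(y)=A\sum_iw_i\Big[\int\partial_{X_i}g(y-xX_i)K(x)\,dx-\partial_{X_i}g(y)\Big].
\]
If $X_i=0$, the $i$th bracket vanishes. Otherwise, integrating out the directions orthogonal to $X_i$ shows that its $L^1$ norm is the left side of~\eqref{EqnKernel} with $s=1/\|X_i\|_2\ge1/2$. Hence $\|f_1-f_{-1}\|_1\le CADk^{-2}\le C/k$. The claim follows from~\eqref{EqnTwoPriors}. \qed

\subsection{Proof of Lemma~\ref{LemHide}}

We use the priors $\pm\beta$, where $\beta=Ae_1+\sum_lc_l(I_l)e_{I_l}$ is always $k$-sparse. If $Y$ is the observation under $\beta$, then the observation under $-\beta$ has the law of $-Y$. It therefore suffices to show that $Y$ is nearly symmetric given $X$. We do so by a soft-covering argument, as in channel resolvability~\cite{HV}.

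Given $X$, let $Z_l\sim\nu_l$ be independent of each other, of $W$ and of the indices. This is well defined by (ii). Set
\[
Y_l=\sum_{i\le l}c_i(I_i)N_{I_i}+\sum_{i>l}Z_i+W .
\]
All total variation distances below are conditional on $X$. The vector $Y_0$ is symmetric, and (iii) gives $\TV(Y,Y_s)\le1/(2p)$.

To compare $Y_l$ with $Y_{l-1}$, condition also on $I_1,\dots,I_{l-1}$. Their distance is then at most $\frac12\|\widehat f-f\|_1$, where $g$ is the density of $W$ and
\[
\widehat f(y)=\frac1{|Q_l|}\sum_{j\in Q_l}g\big(y-c_l(j)N_j\big),\qquad f=\nu_l*g .
\]
Given $\G$, the indices are independent of the $N_j$. Thus, given $\G$ and $I_1,\dots,I_{l-1}$, the function $\widehat f$ is an average of independent terms and has mean $f$. We have $\int g(y-u)^2/g(y)\,dy=e^{\|u\|_2^2}$. By Cauchy--Schwarz and (i),
\[
\big(\E\|\widehat f-f\|_1\big)^2\le\E\int\frac{(\widehat f-f)^2}{g}
\le\frac1{|Q_l|^2}\sum_{j\in Q_l}\E e^{\|c_l(j)N_j\|_2^2}\le\frac Hq .
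\]
Summing over $l$ gives
\[
\E[\TV(Y,-Y)\mid\G]\le2\,\E[\TV(Y,Y_0)\mid\G]\le1/p+k\sqrt{H/q}.
\]
By Markov's inequality, $\TV(Y,-Y)\le1/2$ with the stated probability. Now apply~\eqref{EqnTwoPriors}. \qed

\subsection{Proof of Theorem~\ref{ThmDesign}(b)}\label{SecSigns}

The bound~\eqref{EqnDense} gives $\M_k(X)\ge ckL$, which suffices if $k<4d$. Assume that $k\ge4d$.

Let $q=\lfloor p/(2n)\rfloor$. For each row $a=1,\dots,n$ in turn, let $Q(a)$ consist of the $q$ columns with the largest values of $|X^0_{aj}|$ among those not yet chosen. Some column is never chosen; label it $1$. Then $|X_{a1}|\le|X_{aj}|$ for all $j\in Q(a)$.

Let $R$ be the support of $X_1$. For $a\in R$ and $j\in Q(a)$, set $P_j=X_{aj}e_a$, and set $P_j=0$ for all other $j\ge2$. Let $\G$ be generated by $X_1$ and the $P_j$. Given $\G$, the vectors $N_j=X_j-P_j$ are independent and symmetric.

Put $\alpha^2=L/50$ and $r=\lfloor(k-1)/d\rfloor\ge k/(2d)$. For each $a\in R$, take $r$ steps with pool $Q(a)$ and coefficients $c(j)=-\alpha X_{a1}/X_{aj}$. Each step contributes exactly $-\alpha X_{a1}e_a$ to the sum in (iii), so (iii) holds with $A=r\alpha$. The pools are deterministic, which gives (ii). Since $|c(j)|\le\alpha$, condition (i) holds with $H=e^{4\alpha^2}=p^{0.08}$.

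Finally, $k^2H/q\le Cn^3p^{-0.92}\to0$. Lemma~\ref{LemHide} gives $\M_k(X)\ge ck^2L/d^2$ with high probability. \qed

\subsection{Proof of Theorem~\ref{ThmRisk}(b)}\label{SecGauss}

By part (a) and~\eqref{EqnDense}, it remains to prove that $\M_k(X)\ge ck^2\mu^2L$ when $k\mu^2>1$. In this case~\eqref{EqnMuBounds} gives $d<\sqrt kL$. Put
\[
x=nL/d^2\ge C_0,\qquad\ell=\log(1+x)\in[1,L],\qquad\text{so that}\qquad\mu^2=\frac{L^2}{2d^2\ell}.
\]
Let $R$ be the support of $X_1$. With high probability, $d/2\le|R|\le2d$ and $\|X_1\|_2\le2$; we condition on such an $X_1$. Let $P_j$ and $N_j$ be the restrictions of $X_j$ to $R$ and to its complement. Let $\G$ be generated by $X_1$ and the $P_j$. Given $\G$, the $N_j$ are i.i.d.\ and symmetric. We take $p$ large and set
\[
\epsilon=\tfrac1{50},\qquad\zeta=\epsilon\mu/2,\qquad b^2=8L/d,\qquad q=p^{1-3\epsilon}/n .
\]

\paragraph{Step 1: many columns correlate with any given direction.} We claim that for every fixed unit vector $u$ supported on $R$, and every $j\ge2$,
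\begin{equation}\label{EqnPlenty}
\PP\big[\langle P_j,u\rangle\ge\zeta,\ \|P_j\|_2\le b\big]\ \ge\ \frac{p^{-2\epsilon}}{2n}.
\end{equation}
Let $T$ be the support of $P_j$, and let $t=\lceil\epsilon L/\ell\rceil\le L/4$. Split $R$ into $t$ groups, each of size at least $d/(4t)$. Since $\gamma d=L/x$, each group meets $T$ with probability at least $1-e^{-1/x}\ge1/(1+x)$. Hence
\[
\PP[|T|\ge t]\ge(1+x)^{-t}\ge p^{-\epsilon}/(1+x).
\]
Given its size, $T$ is a uniform subset of $R$. So given $|T|\ge t$, the variable $V=\sum_{a\in T}u_a^2$ has mean at least $t/(2d)$. Since $V\le1$, it is at least $t/(4d)$ with conditional probability at least $1/(4d)$.

Given $T$, we have $\langle P_j,u\rangle\sim N(0,V/d)$. This is at least $\sqrt{\epsilon LV/d}$ with probability at least $p^{-\epsilon}$. Now $\sqrt{\epsilon Lt}/(2d)\ge\zeta$ and $4d(1+x)\le8nL/d\le n$. Multiplying the three probabilities gives $\PP[\langle P_j,u\rangle\ge\zeta]\ge p^{-2\epsilon}/n$.

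By~\eqref{EqnNormMGF}, $\E\exp(d\|P_j\|_2^2/4)\le e^{\gamma|R|/2}\le p$, so $\PP[\|P_j\|_2>b]\le1/p$. This proves~\eqref{EqnPlenty}, which also implies $\zeta\le b$.

\paragraph{Step 2: greedy cancellation.} We will use deterministic step sizes $\alpha_1,\dots,\alpha_s$, with $s<k$, and coefficients $c_l(j)=-\alpha_l$. Starting from $r_0=AX_1$, define
\[
Q_l=\big\{j\ge2:\ \langle P_j,r_{l-1}\rangle\ge\zeta\|r_{l-1}\|_2,\ \|P_j\|_2\le b\big\},\qquad r_l=r_{l-1}-\alpha_lP_{I_l}.
\]
For any fixed sequence of earlier indices, $r_{l-1}$ is independent of at least $p/2$ of the columns. By~\eqref{EqnPlenty} and~\eqref{EqnBinomial}, the corresponding pool has fewer than $q$ elements with probability at most $e^{-q}$. There are at most $p^k\le e^n$ such sequences, and $q/n\to\infty$. Thus, on a $\G$-measurable event of high probability, all possible pools have size at least $q$.

Write $z=\|r_{l-1}\|_2$. Then $\|r_l\|_2^2\le z^2-2\alpha_l\zeta z+\alpha_l^2b^2$. If $z\ge\alpha_lb^2/\zeta$, the right side is at most $(z-\alpha_l\zeta/2)^2$. Otherwise, $\|r_l\|_2\le z+\alpha_lb\le2\alpha_lb^2/\zeta$. In either case,
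\begin{equation}\label{EqnDescent}
\|r_l\|_2\le\max\big\{\|r_{l-1}\|_2-\alpha_l\zeta/2,\ \ 2\alpha_lb^2/\zeta\big\}.
\end{equation}

Set $\alpha=\sqrt{\epsilon L}$ and $A=\lfloor k/2\rfloor\alpha\zeta/4$. First take $\lfloor k/2\rfloor$ steps of size $\alpha$. Since $\|r_0\|_2\le2A$, the bound~\eqref{EqnDescent} leaves a residual of norm at most $2\alpha b^2/\zeta$.

Next, for $i=1,\dots,\lceil2L\rceil$, take $\lceil4b^2/\zeta^2\rceil$ steps of size $2^{-i}\alpha$. By~\eqref{EqnDescent} and induction, the residual after phase $i$ has norm at most $2^{1-i}\alpha b^2/\zeta$. Since $\alpha b^2/\zeta=O(L)$, the final residual has norm at most $1/p$. The number of steps in these phases is
\[
O(Lb^2/\zeta^2)=O(d\ell)=O(\sqrt kL^2)=o(k),
\]
because $k\ge L^5$. Hence $s<k$, and (iii) holds.

\paragraph{Step 3: conclusion.} Condition (ii) holds because the step sizes are deterministic and the $N_j$ are identically distributed. By~\eqref{EqnNormMGF}, condition (i) holds with $H=e^{2\alpha^2}=p^{2\epsilon}$. Finally, $k^2H/q\le n^3p^{5\epsilon-1}\le p^{-0.15}$. Lemma~\ref{LemHide} gives $\M_k(X)\ge A^2/4\ge ck^2\mu^2L$ with high probability. \qed

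\section{Discussion}

We have determined the trade-off between measurement sparsity and minimax $\ell_2$ error for the sparsified Gaussian ensemble. With $n\asymp k\log p$ rows and $p$ a sufficiently large power of $k$, three densities are now distinguished. Density $1/k$ suffices for $\ell_1$ guarantees, and the RIP requires constant density. Density $1/\sqrt k$ is necessary and sufficient for the dense $\ell_2$ rate.

Several questions remain. Our rates are sharp up to constants, and we have not identified the constants. For the best randomly signed pattern, we place the critical column sparsity only between $\sqrt k$ and $\sqrt k\log p$. Our lower bounds show no loss when $p$ is proportional to $n$. Finally, we do not know whether $\chi$ can be removed from Theorem~\ref{ThmDesign}(a), so a deterministic design with strongly correlated rows is not ruled out. Whether an overlap hypothesis can be removed is also open in the related work~\cite{HRT} on column subsets of sparse matrices.

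\appendix

\section{Standard concentration results}

For a binomial variable $Z$ with mean $\bar z$, Chernoff's bounds give
\begin{equation}\label{EqnBinomial}
\PP[Z\le\bar z/2]\le e^{-\bar z/8},\qquad\PP[Z\ge2\bar z]\le e^{-\bar z/3}.
\end{equation}
For both choices of $\xi$, we have $\E e^{y\xi^2}\le1+2y$ when $0\le y\le1/4$. Hence, for any fixed set $R$ of rows and any $0\le\lambda\le d/4$,
\begin{equation}\label{EqnNormMGF}
\E\exp\Big(\lambda\sum_{a\in R}X_{aj}^2\Big)\le\exp\big(2\lambda|R|/n\big).
\end{equation}
Taking all rows and $\lambda=d/4$ gives
\begin{equation}\label{EqnColumn}
\PP\big[\max_j\|X_j\|_2>2\big]\le pe^{-d/2}.
\end{equation}

\section{Proof of the bound~\eqref{EqnKernel}}\label{AppKernel}

For $s\ge1/2$, the density $g_s$ is the convolution of $g_{1/2}$ with a probability measure. It therefore suffices to bound $f=K*g_{1/2}'-g_{1/2}'$. Its Fourier transform is
\[
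\widehat f(y)=\big(\widehat K_0(y/B)-1\big)\,iy\,e^{-y^2/8}.
\]
For $B\ge1$, this gives $|\widehat f(y)|+|\widehat f\,'(y)|\le C(1+y^2)e^{-y^2/8}\,\mathbb I[|y|\ge B]$. By Cauchy--Schwarz and Plancherel's identity,
\[
\|f\|_1\le\sqrt\pi\,\big\|(1+x^2)^{1/2}f\big\|_2\le C\big(\|\widehat f\|_2+\|\widehat f\,'\|_2\big)\le Ce^{-B^2/10}=Ck^{-2}.
\]

\begin{thebibliography}{99}\small

\bibitem{Abdalla} P.~Abdalla. Robust sparse recovery with sparse Bernoulli matrices via expanders. arXiv:2112.14148.

\bibitem{BGIKS} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff and M.~Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton Conference}, 2008.

\bibitem{BRT} P.~Bickel, Y.~Ritov and A.~Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.

\bibitem{CL} T.~Cai and M.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.

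\bibitem{CD} E.~Cand\`es and M.~Davenport. How well can we estimate a sparse vector? \emph{Appl. Comput. Harmon. Anal.} 34, 2013.

\bibitem{CRT} E.~Cand\`es, J.~Romberg and T.~Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59, 2006.

\bibitem{CG} Y.~Chaabouni and D.~Gamarnik. The price of sparsity: sufficient conditions for sparse recovery using sparse and sparsified measurements. arXiv:2509.01809.

\bibitem{CLTZ} Z.~Chen, J.~Li, K.~Tian and Y.~Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

\bibitem{DeVore} R.~DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity} 23, 2007.

\bibitem{GMM} V.~Guruswami, P.~Manohar and J.~Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.

\bibitem{HV} T.~S.~Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 1993.

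\bibitem{HRT} H.~Huang, M.~Rudelson and K.~Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384.

\bibitem{JLPY} H.~Jeong, X.~Li, Y.~Plan and \"O.~Y{\i}lmaz. Sub-Gaussian matrices on sets: optimal tail dependence and applications. arXiv:2001.10631.

\bibitem{KJ} R.~Kueng and P.~Jung. Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements. arXiv:1603.07997.

\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.

\bibitem{NN} J.~Nelson and H.~L.~Nguyen. Sparsity lower bounds for dimensionality reducing maps. \emph{STOC}, 2013.

\bibitem{OW} D.~Omidiran and M.~J.~Wainwright. High-dimensional subset recovery in noise: sparsified measurements without loss of statistical efficiency. arXiv:0805.3005.

\bibitem{RWY} G.~Raskutti, M.~J.~Wainwright and B.~Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11, 2010.

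\bibitem{WWR} W.~Wang, M.~J.~Wainwright and K.~Ramchandran. Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. arXiv:0806.0604.

\end{thebibliography}

\end{document}
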